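# Sharp Bounds for Federated Mirror Descent and the Curse of Primal Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Mirror Descent (FedMiD) extends Federated Averaging to constrained and regularized problems: the clients take projected or proximal stochastic steps, and the server averages their models. Its weak performance has been attributed to a "curse of primal averaging." We determine the worst-case size of this effect for $M$ clients, $R$ rounds and $K$ local steps.

First, in Euclidean geometry, optimally tuned FedMiD has error $\Theta\big(\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{KR}}+\frac{\zeta B}{\sqrt R}\big)$ on constrained problems, so additional clients bring no speedup. One instance with linear losses defeats every pair of client and server learning rates. This disproves the small-learning-rate guarantee previously stated for FedMiD.

Second, for general bounded-variance gradient oracles, server optimizers such as momentum and Adam cannot restore the speedup.

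Third, over general mirror maps, primal averaging has error $\Theta\big(\frac{LB^2}{K}+\frac{\sigma B}{\sqrt K}+\zeta B\big)$, so additional rounds do not help either. Convergence also fails for every squared norm that does not come from an inner product.

## 1 Introduction

Federated Averaging (FedAvg [1]) lets each client run SGD on its own data and periodically averages the resulting models. Its main theoretical appeal is *linear speedup*: given enough rounds, $M$ clients reduce the error by a factor of $\sqrt M$ [2].

Many applications add a constraint or a non-smooth regularizer. Yuan, Zaheer and Reddi [3], and Chapter 4 of Yuan's dissertation [4], study two algorithms for this setting. FedMiD replaces the local steps by mirror descent steps and averages the primal models. FedDualAvg averages dual states instead. They find FedMiD inferior in experiments and call the cause the *curse of primal averaging*. They prove no lower bound, however. They also state that FedMiD matches minibatch SGD, and so has linear speedup, once the client learning rate is small enough [4, Section 4.3.1]. This leaves a basic question open:

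*How much does primal averaging cost, and can tuning remove the cost?*

We answer it with matching upper and lower bounds, summarized in Table 1.

- In Euclidean geometry, the cost is the entire benefit of having several clients (Theorems 1 and 3). The lower bound holds with probability one, for every point in the convex hull of the iterates.
- In the standard oracle model, the cost persists for every server optimizer that acts only on the client models (Theorem 4).
- For general mirror maps, the cost also includes the benefit of every round after the first (Theorem 5). Two clients with the same data distribution can do worse together than either does alone. Non-convergence already occurs for the usual $\ell_p$ mirror maps (Theorem 6).

**Table 1.** Rates with tuned constant learning rates. $L$: smoothness; $B$: initial distance; $\sigma$: noise; $\zeta$: heterogeneity; $\nu:=\sigma/\sqrt K+\zeta$.

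| Method | Rate | Reference |
|---|---|---|
| FedAvg (no regularizer); FedDualAvg (quadratic loss) | $O\big(\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\frac{(L\nu^2B^4)^{1/3}}{R^{2/3}}\big)$ | [2]; [3, 4] |
| FedMiD, as previously stated | $O\big(\frac{LB^2}{R}+\frac{\sigma B}{\sqrt{MKR}}\big)$ | [3, 4]; disproved by Theorem 1 |
| **FedMiD, Euclidean, constrained** | $\Theta\big(\frac{LB^2}{KR}+\frac{\nu B}{\sqrt R}\big)$ | Section 3.1 |
| **Primal averaging, general mirror map** | $\Theta\big(\frac{LB^2}{K}+\nu B\big)$ | Section 3.3 |

### 1.1 Additional Related Work

The closest earlier result is the sharp FedAvg lower bound of Glasgow, Yuan and Ma [5]; see [6] for recent refinements. It applies to FedMiD without a regularizer, but its drift terms decay as $R^{-2/3}$ and vanish as $L\to0$. The communication terms in the algorithm-independent lower bounds of [7, 8] also vanish as $L\to0$. Later composite methods [9, 10, 11] modify the algorithm. To our knowledge, none of these works proves a lower bound specific to primal averaging.

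One-shot averaging is known to be no better than a single machine on some problems [12]. Yu [13] bounds from above the error made by averaging proximal maps. In decentralized optimization, primal consensus has been analyzed for projected methods [14] and for mirror descent [15, 16]. The mirror descent analyses assume that the Bregman divergence is convex in its second argument. Section 3.3 shows that some condition of this kind is needed for primal averaging.

Our Euclidean instance builds on the familiar slow zigzag of projections in a narrow wedge. Theorem 4 uses the max function of Nemirovski and Yudin [17], zero-respecting algorithms [18], and noise that depends on the progress of the query, as in [7]. The upper bounds use standard tools [2, 19].

### 1.2 Notations

We follow the notation of [4]. The state of client $m$ at step $k$ of round $r$ is $\mathbf x_m^{(r,k)}$, and an overline denotes the average over clients. The Bregman divergence of $h$ is $D_h$, and $h^*$ is its conjugate. A superscript $+$ marks a quantity after one step. The symbols $O,\Omega,\Theta$ hide absolute constants only. Throughout, $M\ge2$ and $\nu=\sigma/\sqrt K+\zeta>0$.

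## 2 Preliminaries

We minimize $\Phi:=F+\psi$, where $F=\frac1M\sum_mF_m$ and $F_m(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_m}f(\mathbf x;\xi)$. The problem is *constrained* if $\psi$ is the indicator of a closed convex set. It is *Euclidean* if $\|\cdot\|=\|\cdot\|_2$ and $h=\frac12\|\cdot\|_2^2$ below.

**Assumption 1.**

(a) $\psi$ is closed and convex. The mirror map $h$ is Legendre and 1-strongly convex with respect to $\|\cdot\|$, and $\operatorname{dom}\psi\subset\operatorname{dom}h$.

(b) $\mathbf x^{(0,0)}\in\operatorname{dom}\psi\cap\operatorname{int}\operatorname{dom}h$, and $\Phi$ has a minimizer $\mathbf x^\star$ with $D_h(\mathbf x^\star,\mathbf x^{(0,0)})\le B^2$.

(c) Each $f(\cdot;\xi)$ is convex and $L$-smooth on $\mathbb R^d$.

(d) For all $m$ and $\mathbf x$, we have $\mathbb E_{\xi\sim\mathcal D_m}\|\nabla f(\mathbf x;\xi)-\nabla F_m(\mathbf x)\|_*^2\le\sigma^2$ and $\|\nabla F_m(\mathbf x)-\nabla F(\mathbf x)\|_*\le\zeta$.

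In round $r$, each client starts from the server state $\mathbf x^{(r,0)}$ and takes $K$ steps

$$\mathbf x^+=\arg\min_{\mathbf x'}\ \eta\langle\mathbf g,\mathbf x'\rangle+\eta\psi(\mathbf x')+D_h(\mathbf x',\mathbf x).\tag{1}$$

Here $\eta=\eta_{\mathrm c}>0$ is the client learning rate and $\mathbf g=\nabla f(\mathbf x;\xi)$ for a fresh sample $\xi$. Let $\boldsymbol\Delta=\overline{\mathbf x^{(r,K)}}-\mathbf x^{(r,0)}$. We consider two server rules:

$$\mathbf x^{(r+1,0)}=\nabla(h+\eta_{\mathrm s}\eta_{\mathrm c}K\psi)^*\big(\nabla h(\mathbf x^{(r,0)})+\eta_{\mathrm s}\boldsymbol\Delta\big),\tag{S}$$

$$\mathbf x^{(r+1,0)}=\overline{\mathbf x^{(r,K)}}.\tag{P}$$

Rule (S), with server learning rate $\eta_{\mathrm s}>0$, is FedMiD as defined in [3, 4]. Rule (P) is plain primal averaging. On constrained Euclidean problems, (S) projects $\mathbf x^{(r,0)}+\eta_{\mathrm s}\boldsymbol\Delta$ onto the feasible set, and (P) is the case $\eta_{\mathrm s}=1$.

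**Remark.** For a finite regularizer, (S) counts $\psi$ twice. Take $F(x)=\frac12(x-2)^2$ and $\psi(x)=|x|$, so that $x^\star=1$. From $x=0$ with $\eta_{\mathrm c}\le1$, the clients return $\Delta=1-(1-\eta_{\mathrm c})^K\le\eta_{\mathrm c}K$, and the server thresholds this back to $0$. Our lower bounds do not exploit this defect.

To make the lower bounds independent of the output rule, we define

$$\mathrm{Err}:=\min\{\Phi(\mathbf x)-\Phi(\mathbf x^\star):\ \mathbf x\in\text{convex hull of all client and server iterates}\}.$$

A lower bound on $\mathrm{Err}$ covers the last iterate, the best iterate and every weighted average.

## 3 Theoretical Results and Discussions

### 3.1 Euclidean Geometry: More Clients Do Not Help

**Theorem 1 (Lower bound for Euclidean FedMiD).** For all $M,K,R,B,\sigma,\zeta$, there is a constrained Euclidean instance on a polytope in $\mathbb R^5$, with linear losses, that satisfies Assumption 1 for every $L\ge0$ and on which

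$$\mathrm{Err}\ \ge\ \frac1{480}\left(\frac{\sigma B}{\sqrt{KR}}+\frac{\zeta B}{\sqrt R}\right)$$

for every realization of the samples. This holds

(a) under (S), for every constant pair $(\eta_{\mathrm c},\eta_{\mathrm s})$;

(b) under (P), for arbitrary client learning rates, even if they vary across steps and clients and are chosen adaptively.

The usual deterministic term is also unavoidable.

**Proposition 2.** For every constant pair $(\eta_{\mathrm c},\eta_{\mathrm s})$, there is a noiseless, homogeneous, constrained Euclidean instance satisfying Assumption 1 on which (S) has $\mathrm{Err}=\Omega(LB^2/(KR))$.

**Theorem 3 (Matching upper bound).** Consider a Euclidean problem satisfying Assumption 1, with any $\psi$. Rule (P) with $\eta_{\mathrm c}=\min\{\frac1{2L},\frac{B}{K\nu\sqrt R}\}$ yields

$$\mathbb E\left[\frac1{KR}\sum_{r=0}^{R-1}\sum_{k=1}^K\Phi\big(\overline{\mathbf x^{(r,k)}}\big)\right]-\Phi(\mathbf x^\star)\le\frac{2LB^2}{KR}+\frac{2\nu B}{\sqrt R}.$$

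Together, these results give the exact rate of FedMiD over constrained Euclidean instances:

$$\inf_{\eta_{\mathrm c},\eta_{\mathrm s}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Err}=\Theta\left(\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{KR}}+\frac{\zeta B}{\sqrt R}\right).$$

When $\zeta=0$, this is the rate of one client running projected SGD alone.

**Remark (The small-learning-rate guarantee).** Section 4.3.1 of [4] states the bound $O(\frac{LB^2}R+\frac{\sigma B}{\sqrt{MKR}})$ for both FedDualAvg and FedMiD when $\eta_{\mathrm c}$ is sufficiently small. The proof is given for FedDualAvg only, and its output is the average of the server iterates. Theorem 1(a), with $L$ small and $M$ large, shows that the statement fails for FedMiD, even if $\eta_{\mathrm c}$ depends on the instance. The proof does not transfer because, at a boundary point, a projected step does not approach a gradient step as $\eta_{\mathrm c}\to0$.

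The guarantee for FedDualAvg is unaffected. With linear losses, its averaged dual state follows centralized dual averaging exactly. It therefore attains $O(\sigma B/\sqrt{MKR})$ on our instance, which beats FedMiD by a factor of order at least $\sqrt M$.

### 3.2 Server Optimizers Do Not Restore the Speedup

One may hope to repair primal averaging by passing $\boldsymbol\Delta$ to a better server optimizer [20]. Start from $\mathbf x^{(0,0)}=\mathbf 0$. Call a server *zero-respecting* if every point it sends or outputs vanishes on those coordinates where all client models received so far vanish. This includes (P), arbitrary linear combinations of past models, momentum, and coordinate-wise methods such as Adam. It excludes a server-side proximal step.

We use the standard oracle model [7], in which the stochastic gradient is any unbiased estimate of $\nabla F$ with variance at most $\sigma^2$.

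**Theorem 4 (Lower bound for server optimizers).** There is a homogeneous Euclidean instance in this model, with $F\equiv0$, a finite convex $\psi$ and $\frac12\|\mathbf x^\star\|_2^2\le B^2$, with the following property. For all client learning rates, adaptive or not, the output $\hat{\mathbf x}$ of every zero-respecting server satisfies

$$\Phi(\hat{\mathbf x})-\Phi(\mathbf x^\star)\ge\frac{\sigma B}{5\sqrt{KR}}.$$

The proof of Theorem 3 uses Assumption 1(c) only through $F_m$. It therefore applies in this model, and Theorem 4 is tight. The noise in Theorem 4 is not the gradient of a smooth sample loss. We leave open the best rate attainable with server momentum under Assumption 1(c).

### 3.3 General Mirror Maps: More Rounds Do Not Help

**Theorem 5 (Sharp bounds for general mirror maps).**

(a) Fix either server rule and any deterministic schedule of positive learning rates $\eta_{\mathrm c}^{(r,k)},\eta_{\mathrm s}^{(r)}$. There is a constrained instance in $\mathbb R^3$ with linear losses, satisfying Assumption 1, on which $\mathrm{Err}\ge\nu B/256$ with probability at least $\frac12$.

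(b) Under (P) with any constant $\eta_{\mathrm c}$, there is an instance satisfying Assumption 1 with $\mathbb E\,\mathrm{Err}=\Omega(LB^2/K)$.

(c) Under Assumption 1, the choice $\eta_{\mathrm c}=\min\{\frac1{2L},\frac B{K\nu}\}$ gives $\mathbb E\,\mathrm{Err}\le 12LB^2/K+6\nu B$ already after the first round.

Thus the exact rate of (P) is $\Theta(LB^2/K+\nu B)$ for every $R$. When $\zeta=0$, a client that never communicates attains $O(\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{KR}})$ for every mirror map, by Lemma 9. Averaging with a second client can therefore increase the error by a factor of order $\sqrt R$.

The mirror map in Theorem 5 is built for the given schedule. The next result shows that standard mirror maps fail as well.

**Theorem 6 (Squared norms).**

(a) Let $h$ be a Legendre function that is a multiple of a squared norm, and suppose the norm does not come from an inner product. There is a noiseless three-client problem with linear losses and $\psi=h$ for which $\mathbf 0$ is not optimal, yet a server started at $\mathbf 0$ never moves. This holds under both server rules and every schedule shared by the clients.

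(b) Let $h=\frac1{2(p-1)}\|\cdot\|_p^2$ on $\mathbb R^2$, with $1<p<2$. There are $\tau_0>0$ and a noiseless three-client linear problem on the segment $\{1\}\times[-1,1]$ whose optimum is $(1,-1)$. A server using (P) never leaves the half $\{1\}\times[0,1]$, provided the shared learning rates sum to at most $\tau_0$ in each round.

For an inner-product norm, Theorem 3 applies after a linear change of variables. So among squared-norm mirror maps, primal averaging can be tuned to converge on all problems exactly when the norm comes from an inner product. Part (b) shows that the failure does not require a special initialization.

## 4 Proof of Theorem 1 and Proposition 2

### 4.1 Proof Overview

Our instances use the triangles

$$T(\epsilon,b):=\{(u,z):\ |z|\le\epsilon u,\ u\le b\},$$

which have their *tip* at the origin and their *base* at $u=b$.

**Step 1: large client learning rates.** On a thin triangle, we choose losses whose mean is minimized at the tip, although each sample loss is minimized at a corner of the base. A short step makes little progress toward the tip. A long step is pushed back by the projection. Averaging cannot undo this, because every client is pushed in the same direction.

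**Step 2: small client learning rates.** Small client steps must be compensated by a large $\eta_{\mathrm s}$. On a wide triangle, the server then cycles between two corners.

**Step 3: combining the instances.** We take their product.

### 4.2 Details of Step 1: The Thin Triangle

In a constrained problem, optimality in (1) gives

$$\langle\nabla h(\mathbf x^+)-\nabla h(\mathbf x),\mathbf d\rangle\ge-\eta\langle\mathbf g,\mathbf d\rangle\tag{2}$$

for every feasible direction $\mathbf d$ at $\mathbf x^+$. The server step (S) is a step of the same form with $\eta\mathbf g=-\eta_{\mathrm s}\boldsymbol\Delta$.

We state the key lemma in a form that also serves in Section 6. In the Euclidean case, $y$ below is simply $u$.

**Lemma 7.** Let the feasible set be $T(\epsilon,b)$ or $T(\epsilon,b)\times\mathbb R$, and write $y:=\partial_uh$. Suppose every iterate satisfies $\partial_zh=z$ and $y\le u$, with $y=b$ whenever $u=b$.

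(a) Every step satisfies $y^+\ge\min\{b,\ y-\eta g_u\}$.

(b) Fix $a>0$ and $s\in\{\pm1\}$. Consider consecutive client steps whose gradients satisfy $g_u\le\epsilon a/2$ and $sg_z\ge a$, and whose learning rates sum to $\tau$. Then

$$y_{\rm end}\ge\min\{b,\ y_{\rm start}-2\epsilon^2b+\tau\epsilon a/2\}.$$

*Proof.* (a) If $u^+=b$, then $y^+=b$. Otherwise apply (2) with $\mathbf d=(1,0)$.

(b) Let $\pi:=y-\epsilon sz$. We claim that each step satisfies

$$\pi^+\ge\min\{b+\epsilon^2b,\ \pi+\eta\epsilon a/2\}.$$

There are three cases.

- If $u^+<b$, then $\mathbf d=(1,-\epsilon s)$ is feasible. By (2), $\pi^+-\pi\ge\eta(\epsilon sg_z-g_u)\ge\eta\epsilon a/2$.
- If $u^+=b$ and $z^+\ne-s\epsilon b$, then $\mathbf d=(0,-s)$ is feasible. By (2), $-s(z^+-z)\ge\eta a$. Since $y^+=b\ge y$, we get $\pi^+-\pi\ge\eta\epsilon a$.
- If $u^+=b$ and $z^+=-s\epsilon b$, then $\pi^+=b+\epsilon^2b$.

Iterate the claim, and use $|\pi-y|\le\epsilon^2b$ at the first and last points. ∎

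We now specify the losses. Set $\omega_m=1$ for even $m$ and $\omega_m=-\lfloor M/2\rfloor/\lceil M/2\rceil$ for odd $m$. Then $\sum_m\omega_m=0$ and $\frac12\le|\omega_m|\le1$. Let

$$f(u,z;\xi)=\frac{\epsilon a}2\,u+\xi z,\tag{3}$$

with one of the following two choices.

- If $\sigma/\sqrt K\ge\zeta$, let $\xi=\pm\sigma/2$ with equal probability, and set $a=\sigma/2$ and $n=K$.
- Otherwise, let $\xi=\zeta\omega_m/2$ on client $m$, and set $a=\zeta/4$ and $n=1$.

In both cases Assumption 1(d) holds, $F=\frac{\epsilon a}2u$, $|\xi|\ge a$ and $a/\sqrt n\ge\nu/8$. Each client's round consists of $n$ *blocks* of $K/n$ steps, and the sign of $\xi$ is constant within a block. Lemma 7(b) applies to every block and to every initial part of a block.

### 4.3 Details of Step 2: The Wide Triangle

**Lemma 8.** For any $\eta_0,b>0$, there is a noiseless, homogeneous, linear Euclidean instance on a polytope in $\mathbb R^3$, with $\|\mathbf x^{(0,0)}-\mathbf x^\star\|_2^2=11b^2$, on which (S) satisfies

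$$\mathrm{Err}\ge\frac{b^2}{24\eta_0KR}$$

for all constant $\eta_{\mathrm c}\le\eta_0$ and all constant $\eta_{\mathrm s}$.

*Proof.* On $[0,b]\times T(3,b)$, with coordinates $(t,u,z)$, take the loss $\gamma t+Gu$, where

$$\gamma=\frac b{12\eta_0KR},\qquad G=\frac{5b}{\eta_0K}.$$

Start at $(b,b,3b)$. The optimum is the origin, and the two factors evolve separately.

Suppose $\eta_{\mathrm s}\eta_{\mathrm c}\le5\eta_0$. Each server step lowers $t$ by at most $5\eta_0K\gamma$, and a client lowers it by at most $\eta_0K\gamma$ within a round. Hence all iterates have $t\ge b-6R\eta_0K\gamma=b/2$, and $\mathrm{Err}\ge\gamma b/2$.

Suppose $\eta_{\mathrm s}\eta_{\mathrm c}>5\eta_0$. From the corner $(b,3b)$, a client slides along the edge $z=3u$, and each step lowers $u$ by $\eta_{\mathrm c}G/10$. So $u\ge b/2$ throughout the round. The server then projects the point $u'(1,3)$, where

$$u'=b-\eta_{\mathrm s}\eta_{\mathrm c}KG/10\le-3b/2.$$

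The projection is the opposite corner $(b,-3b)$. Indeed, the edges leave that corner in the directions $(-1,3)$ and $(0,1)$. The residual $(u'-b,\,3u'+3b)$ has inner products $8u'+10b<0$ and $3u'+3b<0$ with them.

By symmetry, the server alternates between the two corners. All iterates have $u\ge b/2$, so $\mathrm{Err}\ge Gb/2\ge\gamma b/2$. ∎

### 4.4 Details of Step 3: Finishing the Proof of Theorem 1

Set

$$b=\frac B3,\qquad\epsilon=\frac1{5\sqrt{nR}},\qquad\eta_0=\frac{4\epsilon bn}{aK}.$$

Take the product of the instance (3) on $T(\epsilon,b)$, started at $(b,0)$, and the instance of Lemma 8. Then $D_h(\mathbf x^\star,\mathbf x^{(0,0)})=6b^2\le B^2$. The factors evolve separately, and $\mathrm{Err}$ is at least the error of either one.

If all iterates of the first factor have $u\ge b/2$, then

$$\mathrm{Err}\ge\frac{\epsilon ab}4=\frac{ab}{20\sqrt{nR}}\ge\frac{\nu B}{480\sqrt R}.\tag{4}$$

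*Part (b).* By Lemma 7(b), a block lowers $u$ by at most $2\epsilon^2b$, whatever its learning rates. Averaging preserves any common lower bound on $u$. So all iterates have $u\ge b-2nR\epsilon^2b\ge b/2$, and (4) holds.

*Part (a).* If $\eta_{\mathrm c}\le\eta_0$, Lemma 8 gives $\mathrm{Err}\ge\frac{5ab}{96\sqrt{nR}}$, which exceeds the bound in (4).

If $\eta_{\mathrm c}>\eta_0$, every block has $\tau\ge4\epsilon b/a$. By Lemma 7(b), a block that starts on the base ends on the base, and $u\ge b-2\epsilon^2b\ge b/2$ in between. Thus $\Delta_u=0$, and the server stays on the base by Lemma 7(a). Again (4) holds. ∎

**Remark (Other protocols).** When $\zeta=0$, the proof of part (b) applies to any protocol built from steps (1) and convex combinations, as long as at most $KR$ steps occur in sequence. This includes client sampling, weighted averaging, gossip and asynchronous updates.

**Remark (Strong convexity).** Replace (3) by $\frac\mu2(u^2+z^2)+\xi z$ and take $b=\epsilon a/(4\mu)$. Lemma 7(b) applies with $a/2$ in place of $a$. The proof of part (b) then gives $\mathrm{Err}\ge\mu b^2/8=\Omega(\nu^2/(\mu R))$. So (P) has no linear speedup even for quadratics of condition number one.

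### 4.5 Proof of Proposition 2

Let $b=B/3$ and $\theta=\frac12\min\{1,\max\{\eta_{\mathrm s},\frac1{4R}\}\}$, so that $\frac1{8R}\le\theta\le\frac12$.

**Case 1: $\eta_{\mathrm c}L\theta\ge4$.** On $T(1,b)$, take $F=\gamma u+\frac L2z^2$ with $\gamma=L\theta b/2$. If $|z|\ge\theta b$, then

$$(\eta_{\mathrm c}L-1)|z|-b\ge\eta_{\mathrm c}\gamma.$$

This is the condition for a client step from $(b,z)$ to land on the corner $(b,-b\operatorname{sgn}z)$. As long as the server has $|z|\ge\theta b$, all iterates therefore lie on the base. The server update is

$$z\mapsto(1-\eta_{\mathrm s})z+\eta_{\mathrm s}(-1)^Kb\operatorname{sgn}z,\quad\text{clipped to }[-b,b].$$

If $K$ is odd and $\frac1{4R}\le\eta_{\mathrm s}\le1$, start at $z=b\eta_{\mathrm s}/(2-\eta_{\mathrm s})\ge\theta b$. Then $z$ only changes sign from round to round.

Otherwise, start at $z=b$. If $K$ is even or $\eta_{\mathrm s}>1$, then $|z|=b$ in every round. If $\eta_{\mathrm s}<\frac1{4R}$, then $z\ge b-2R\eta_{\mathrm s}b\ge b/2$.

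In all cases $\mathrm{Err}\ge\gamma b\ge Lb^2/(16R)$.

**Case 2: $\eta_{\mathrm c}L\theta<4$ and $\eta_{\mathrm s}\ge1$.** Here $\eta_{\mathrm c}<8/L$. Apply Lemma 8 with $\eta_0=8/L$.

**Case 3: $\eta_{\mathrm c}L\theta<4$ and $\eta_{\mathrm s}<1$.** Here $\eta_{\mathrm c}(1+R\eta_{\mathrm s})\le10R\theta\eta_{\mathrm c}\le40R/L$. Take the loss $\frac{Lb}{80KR}t$ on $[0,b]$, started at $t=b$. All iterates have $t\ge b/2$, so $\mathrm{Err}\ge Lb^2/(160KR)$. ∎

## 5 Proof of Theorem 4

Let $N=2KR+1$, $\gamma=\sigma/4$ and $\beta=B\sqrt{2/N}$. On $\mathbb R^N$, set $F\equiv0$ and

$$\psi(\mathbf x)=\gamma\max\{x_1,\dots,x_N,-\beta\}.$$

The point $\mathbf x^\star=-\beta\mathbf 1$ is optimal, and $\frac12\|\mathbf x^\star\|_2^2=B^2$.

Let $j=j(\mathbf x)$ be the index of the last nonzero coordinate of $\mathbf x$, with $j(\mathbf 0)=0$. If $j\le N-2$, the oracle returns $\pm\frac\sigma2(\mathbf e_{j+1}-\mathbf e_{j+2})$ with a random sign. Otherwise it returns $\mathbf 0$. It is unbiased and has variance at most $\sigma^2$.

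Consider a client step with $j\le N-2$. By optimality,

$$\mathbf x^+=\mathbf x-\eta\mathbf g-\eta\gamma\boldsymbol\lambda,$$

where $\boldsymbol\lambda\ge0$, $\sum_i\lambda_i\le1$, and $\boldsymbol\lambda$ is supported on the largest coordinates of $\mathbf x^+$.

One of $x^+_{j+1}$ and $x^+_{j+2}$ is at least $\eta\sigma/2-\eta\gamma>0$. For $i>j+2$, we have $x_i^+=-\eta\gamma\lambda_i\le0$. Such a coordinate is not among the largest, so $\lambda_i=0$ and $x_i^+=0$.

Hence a client step increases $j$ by at most 2. A zero-respecting server does not increase the largest index seen so far. Therefore $j(\hat{\mathbf x})\le2KR$, so $\hat x_N=0$ and

$$\Phi(\hat{\mathbf x})-\Phi(\mathbf x^\star)\ge\gamma\beta\ge\frac{\sigma B}{5\sqrt{KR}}.\qquad∎$$

## 6 Proof of the Lower Bounds for Mirror Maps

### 6.1 Proof of Theorem 5(a) and (b)

We place a curved wall across the triangle, next to its base. The wall is thin in the primal space but thick in the dual space. By Lemma 7, no client can cross it within one round. The clients stop at different points of the wall, so by its curvature their average lies in front of it. Averaging thus erases their progress into the wall.

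**The instance.** Let $b=B/2$ and $\epsilon=1/(4\sqrt n)$. The feasible set is $T(\epsilon,b)\times\mathbb R$, with coordinates $(u,z,w)$. To the loss (3), add $\xi'w$, where

$$\xi'=\frac\zeta2\omega_m+\frac\sigma2U$$

and $U$ is an independent uniform variable on $[-1,1]$. Assumption 1(d) holds in the Euclidean norm. We still have $F=\frac{\epsilon a}2u$, and the origin is optimal.

For positive parameters $W,\delta$ and $\kappa\le\frac1{2b}$, chosen below, define

$$h(\mathbf x)=\tfrac12\|\mathbf x\|_2^2+b\,H\big(\phi(w)-u\big),\qquad\phi(w)=b-\kappa(W^2-w^2).$$

Here $H(0)=0$ and $H'(t)=\min\{1,\max\{0,t/\delta\}\}$. Since $H$ is convex and nondecreasing, $h$ is 1-strongly convex. It is also continuously differentiable on $\mathbb R^3$, and hence Legendre.

With $\alpha:=H'(\phi(w)-u)\in[0,1]$, the partial derivatives of $h$ are

$$y=\partial_uh=u-b\alpha,\qquad\partial_zh=z,\qquad q:=\partial_wh=(1+2b\kappa\alpha)w.$$

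We start at $(b,0,0)$, where $\alpha=0$. Then $D_h(\mathbf 0,\mathbf x^{(0,0)})\le\frac32b^2\le B^2$.

**Choosing the parameters.** We have $|w|\le|q|\le2|w|$. A client step gives $q^+=q-\eta\xi'$. Rule (P) gives $|q^+|\le2\max_m|q_m|$, and rule (S) gives $q^+=q+\eta_{\mathrm s}\Delta_w$.

Since $\xi'$ is bounded, there is a number $W$, depending only on the schedule, $\sigma$ and $\zeta$, such that $|w|\le W$ at every iterate. Fix this $W$. Then $b-\kappa W^2\le\phi(w)\le b$ at every iterate, so the hypotheses of Lemma 7 hold.

At the end of round $r$, the difference $q_1-q_2$ between the first two clients is

$$-\sum_k\eta_{\mathrm c}^{(r,k)}\big(\xi_1'^{(r,k)}-\xi_2'^{(r,k)}\big).$$

It is almost surely nonzero because $\nu>0$, and its law does not depend on $h$. Choose $\rho>0$ such that, with probability at least $\frac12$, we have $|q_1-q_2|\ge\rho$ in all $R$ rounds. We work on this event.

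Set $\delta=\kappa\rho^2/(8M)$ and $\iota=\kappa W^2+\delta$. Finally, take $\kappa$ small enough that

$$2b\kappa W\le\frac\rho4\qquad\text{and}\qquad\iota\Big(1+\sum_r\eta_{\mathrm s}^{(r)}\Big)\le\frac b2,$$

where the sum is omitted under (P).

**Three facts.**

(i) Within a round, a client lowers $y$ by at most $2n\epsilon^2b=b/8$. This is Lemma 7(b).

(ii) An iterate with $y>0$ satisfies $u>\phi(w)-\delta\ge b-\iota$. Indeed, $0<y\le b(1-\alpha)$ forces $\alpha<1$.

(iii) At the end of every round, $\frac1M\sum_m\phi(w_m)\ge\phi(\overline w)+\delta$. To see this, note that $|w_m-q_m|\le\rho/4$, so $|w_1-w_2|\ge\rho/2$. Therefore

$$\frac1M\sum_m\phi(w_m)-\phi(\overline w)=\frac\kappa M\sum_m(w_m-\overline w)^2\ge\frac\kappa{2M}(w_1-w_2)^2\ge\delta.$$

**Rule (P).** We show by induction that every server iterate satisfies $u\ge\phi(w)$. At such an iterate $\alpha=0$, so $y=u\ge b-\iota\ge b/2$. By (i) and (ii), all client iterates of that round satisfy $u_m>\phi(w_m)-\delta$. Averaging and using (iii) gives $\overline u>\phi(\overline w)$, which completes the induction.

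**Rule (S).** We show by induction that the server iterate of round $r$ satisfies

$$y\ge b-\iota\sum_{r'<r}\eta_{\mathrm s}^{(r')}\ge b/2.$$

Given this bound, (i) and (ii) show that the server iterate and all client iterates of that round have $u\in(b-\iota,b]$. Hence $\Delta_u\ge-\iota$, and Lemma 7(a) completes the induction.

Under either rule, all iterates have $u\ge b/2$. Thus $\mathrm{Err}\ge\epsilon ab/4\ge\nu B/256$, which proves (a).

**Part (b).** If $\eta_{\mathrm c}\ge8/L$, Case 1 of Section 4.5 with $\eta_{\mathrm s}=1$ and $\theta=\frac12$ gives $\mathrm{Err}=\Omega(LB^2)$.

If $\eta_{\mathrm c}<8/L$, use the construction above with the loss $\frac{Lb}{64K}u+\xi'w$. Fact (i) now follows from Lemma 7(a), and the rest of the argument is unchanged. So $\mathrm{Err}\ge Lb^2/(128K)$ with probability at least $\frac12$. ∎

### 6.2 Proof of Theorem 6

(a) The map $J=\nabla h$ satisfies $J(c\mathbf x)=cJ(\mathbf x)$ for all real $c$. If $J$ were additive, then $h(\mathbf x)=\frac12\langle J(\mathbf x),\mathbf x\rangle$ would be a quadratic form, contrary to the hypothesis. Hence there are vectors with

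$$\mathbf v_1+\mathbf v_2+\mathbf v_3=\mathbf 0\qquad\text{and}\qquad J(\mathbf v_1)+J(\mathbf v_2)+J(\mathbf v_3)\ne\mathbf 0.$$

Let $F_m(\mathbf x)=-\langle J(\mathbf v_m),\mathbf x\rangle$ and $\psi=h$. Then $\nabla\Phi(\mathbf 0)\ne\mathbf 0$, so $\mathbf 0$ is not optimal.

A client step solves $(1+\eta)J(\mathbf x^+)=J(\mathbf x)+\eta J(\mathbf v_m)$. It therefore maps $c\mathbf v_m$ to $\frac{c+\eta}{1+\eta}\mathbf v_m$. Starting from $\mathbf 0$, the three clients share the same coefficient $c$ at every step. So $\boldsymbol\Delta=\mathbf 0$, and both server rules return $\mathbf 0$.

(b) Write the points of the segment as $(1,z)$. The function

$$\chi(z):=\partial_zh(1,z)=\frac1{p-1}(1+|z|^p)^{2/p-1}|z|^{p-1}\operatorname{sgn}z$$

is odd and increasing. Let $P$ be its inverse, clipped to $[-1,1]$. Then $P(t)\sim((p-1)t)^{1/(p-1)}$ as $t\downarrow0$.

Choose $\beta\in(\frac12,2^{1-p})$, and give the clients the losses $-z$, $\beta z$ and $\beta z$. Their mean is minimized at $z=-1$. A round whose learning rates sum to $\tau$ acts by the nondecreasing map

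$$z\mapsto\tfrac13\big[P(\chi(z)+\tau)+2P(\chi(z)-\beta\tau)\big].$$

Since $2\beta^{1/(p-1)}<1$, there is $\tau_0>0$ such that $P(\tau)\ge2P(\beta\tau)$ for all $\tau\le\tau_0$. For such $\tau$, the map is nonnegative at $z=0$, and hence on all of $[0,1]$. ∎

## 7 Proof of the Upper Bounds

Write $\Phi_m=F_m+\psi$. The following one-step bound is standard [19].

**Lemma 9.** Under Assumption 1, a step of client $m$ with $\eta\le\frac1{2L}$ satisfies

$$\eta\,\mathbb E[\Phi_m(\mathbf x^+)-\Phi_m(\mathbf x^\star)]\le\mathbb E[D_h(\mathbf x^\star,\mathbf x)-D_h(\mathbf x^\star,\mathbf x^+)]+\eta^2\sigma^2.$$

*Proof.* Optimality in (1) and strong convexity of $h$ give

$$\eta\langle\mathbf g,\mathbf x^+-\mathbf x^\star\rangle+\eta\psi(\mathbf x^+)-\eta\psi(\mathbf x^\star)\le D_h(\mathbf x^\star,\mathbf x)-D_h(\mathbf x^\star,\mathbf x^+)-\tfrac12\|\mathbf x^+-\mathbf x\|^2.$$

Convexity and smoothness of $F_m$ give

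$$F_m(\mathbf x^+)-F_m(\mathbf x^\star)\le\langle\nabla F_m(\mathbf x),\mathbf x^+-\mathbf x^\star\rangle+\tfrac L2\|\mathbf x^+-\mathbf x\|^2.$$

With $\mathbf e=\nabla F_m(\mathbf x)-\mathbf g$, Young's inequality gives

$$\eta\langle\mathbf e,\mathbf x^+-\mathbf x^\star\rangle\le\eta\langle\mathbf e,\mathbf x-\mathbf x^\star\rangle+\eta^2\|\mathbf e\|_*^2+\tfrac14\|\mathbf x^+-\mathbf x\|^2.$$

Add the first inequality, $\eta$ times the second, and the third. Then take expectations. ∎

### 7.1 Proof of Theorem 3

We first bound the spread of the clients. In a given round, let $\mathbf v^{(k)}$ be the exact proximal gradient iterates for $\Phi$, started at $\mathbf x^{(r,0)}$. Put $e_k^2=\mathbb E\|\mathbf x_m^{(r,k)}-\mathbf v^{(k)}\|_2^2$.

The proximal map and $I-\eta\nabla F$ are nonexpansive, so $e_{k+1}^2\le(e_k+\eta\zeta)^2+\eta^2\sigma^2$. By induction,

$$e_k\le\eta(k\zeta+\sqrt k\sigma)\le\eta K\nu.$$

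The mean minimizes the average squared distance to the clients. Hence $\mathbb E\frac1M\sum_m\|\mathbf x_m-\overline{\mathbf x}\|_2\le\eta K\nu$ at every step.

By convexity and the identity $\sum_m(\mathbf x_m-\overline{\mathbf x})=\mathbf 0$,

$$\frac1M\sum_m\Phi_m(\mathbf x_m)\ge\Phi(\overline{\mathbf x})+\frac1M\sum_m\langle\nabla F_m(\overline{\mathbf x})-\nabla F(\overline{\mathbf x}),\,\mathbf x_m-\overline{\mathbf x}\rangle.$$

The last term has expectation at least $-\eta K\nu\zeta$.

Now average Lemma 9 over the clients and sum over all steps. The sum telescopes across rounds, because averaging does not increase the mean of $\frac12\|\mathbf x_m-\mathbf x^\star\|_2^2$. The average error is therefore at most

$$\frac{B^2}{\eta KR}+\eta\sigma^2+\eta K\nu\zeta\le\frac{B^2}{\eta KR}+\eta K\nu^2.$$

The stated learning rate gives the claim. ∎

### 7.2 Proof of Theorem 5(c)

Let $\mathbf x^{(k)}$ be the iterates of client 1 in the first round. Put $d_k=\mathbb E D_h(\mathbf x^\star,\mathbf x^{(k)})$ and $d_{\max}=\max_{k\le K}d_k$.

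The function $F-F_1$ is $\zeta$-Lipschitz, and $\mathbb E\|\mathbf x^{(k)}-\mathbf x^\star\|\le\sqrt{2d_{\max}}$. Summing Lemma 9 gives, for every $k\le K$,

$$d_k+\eta\sum_{i=1}^k\mathbb E[\Phi(\mathbf x^{(i)})-\Phi(\mathbf x^\star)]\le B^2+K\eta^2\sigma^2+K\eta\zeta\sqrt{2d_{\max}}\le3B^2+\frac{d_{\max}}2.$$

The last step uses $K\eta\nu\le B$. It follows that $d_{\max}\le6B^2$.

Taking $k=K$, the average of these iterates has expected error at most

$$\frac{6B^2}{\eta K}\le\frac{12LB^2}K+6\nu B.\qquad∎$$
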